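# Learning Controlled Stochastic Differential Equations without Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many controlled systems the noise acts on only some coordinates, or is weak in part of the state space. The finite-sample theory of Brogat-Motte, Bonalli and Rudi for learning controlled stochastic differential equations excludes such systems, because it requires uniform ellipticity. Its main bound is also conditional on the accuracy of a preliminary density estimate. We remove both hypotheses and determine the statistical cost of degeneracy. Consider coefficients of Sobolev order $s$ in $D$ time, state and control variables, $K$ controls drawn from an arbitrary law, and $Q$ state snapshots per control. We prove that the minimax $L^2$ error of the density flow has order
$$K^{-1/2}+(KQ)^{-\frac{s-3/2}{2s+D-3}},$$
with no logarithmic factor. More generally, we find the minimax rate uniformly in a lower bound $\kappa\in[0,1]$ on the diffusion matrix. It has three regimes, with effective smoothness $s-3/2$, $s-1/2$ and $s$. One estimator attains all three without knowing $\kappa$.

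**Keywords.** Controlled stochastic differential equation, degenerate diffusion, Fokker–Planck equation, minimax rate, metric entropy.

**Mathematics Subject Classification.** 62G05, 62C20, 60H10, 35K65, 93B30.

## 1 Introduction

A model learned for prediction or control must describe how a system responds to inputs that were not tried during training. We study this question for the controlled stochastic differential equation (SDE)
$$dX(t)=b\big(t,X(t),u(t,X(t))\big)\,dt+\sigma\big(t,X(t),u(t,X(t))\big)\,dW(t),\qquad X(0)\sim p_0, \tag{1}$$
with states in $\mathbb R^n$ and control values in $\mathbb R^d$. The system is run $Q$ times under each of $K$ random controls. The aim is to find a drift $b$ and a diffusion matrix $a=\sigma\sigma^\top$ that reproduce the law of $X(t)$ under a new control.

Brogat-Motte, Bonalli and Rudi [4, Theorem 4.1] estimate the density flow under each control and then fit the Fokker–Planck equation at $N_c$ collocation points. With probability $1-\delta$, their $L^2$ error is at most
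$$c\log\frac2\delta\left(\frac{\log(N_c/\delta)}{\sqrt{N_c}}+\frac{\log(K/\delta)}{\sqrt K}\right). \tag{2}$$
They assume that $a\succeq\kappa I$ for a known $\kappa>0$. They also assume that the estimated densities are already about this accurate, together with one time derivative and two space derivatives.

Ellipticity fails for every mechanical system whose noise enters only through forces. Without it, the Fokker–Planck equation need not smooth its solutions, and an error in $a$ reaches the density through two derivatives. One might therefore expect the rate of a problem of smoothness $s-2$. We show that the loss is exactly $3/2$ derivatives.

**Contributions.**

- Theorem 4.1 is an oracle inequality with an explicit rate in $K$, $Q$ and $\kappa\ge0$. It needs no ellipticity, no preliminary density estimate and no attainability assumption. It applies with $Q=1$ and to infinite-dimensional families of feedback controls.
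- Theorem 4.2 is a matching lower bound for all $K$, $Q$ and $\kappa$.
- Theorem 4.3 shows that convex Fokker–Planck matching also works without ellipticity, and without the factor $\log K$ in (2).
- Theorem 4.4 replaces the spatial localization of the coefficients assumed in [4] by a tail condition on $p_0$.

The minimax estimator uses $p_0$ and searches exponentially large nets, and we make no claim about its computational efficiency. The lower bound concerns snapshots, which carry the marginal information used in [3, 4]. Methods based on path increments may converge faster.

### 1.1 Related work

**Controlled SDE estimation.** The closest work is [4], which extends the uncontrolled method of Bonalli and Rudi [3]. Its revised version keeps both ellipticity and the accuracy hypothesis. The follow-up [5] studies safe exploration. It assumes Sobolev regularity of the density in a finite-dimensional control parameter and does not estimate coefficients. Nüske et al. [15] give Koopman error bounds for control-affine systems. To our knowledge, the minimax rate without ellipticity and its dependence on $\kappa$ have not been determined before.

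**Learning from snapshots.** Yao et al. [20] bound the error for density flows convolved with Gaussian measurement noise. Yi, Balakrishnan and Mena [21] obtain minimax rates for gradient velocity fields of deterministic, uncontrolled flows. Marzouk et al. [14] derive density estimation rates for ordinary differential equations from the $C^1$ entropy of the velocity fields. The analogous argument here uses $C^2$ entropy and gives the suboptimal smoothness $s-2$.

**Degenerate equations and statistical tools.** Our energy inequality is Oleinik's [16]. Stability estimates for rougher coefficients, in transport distances, appear in [12]. The gain of half a derivative is related to velocity averaging [10], and our lower bound uses the Fourier computation behind that effect. Penalized selection among nets is classical [1]. Lemma 6.5 is a variant of the optimistic rates of [17]. The new ingredients are the entropy bound of Proposition 6.4 and the construction showing that it is sharp.

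### 1.2 Paper organisation

Section 2 describes the data and the loss. Section 3 gives the assumptions and the estimators. Section 4 states the guarantees, Section 5 concludes, and Section 6 contains the proofs.

### 1.3 Paper notations

We write $H^s$ for the $L^2$ Sobolev space, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\cdot\|$ for the norm of $L^2([0,1]\times\mathbb R^n)$. For a probability measure $\mu$ on controls,
$$\|f\|_\mu^2=\int\|f(u,\cdot,\cdot)\|^2\,\mu(du).$$
The covering number of a set $A$ at radius $\eta$ is $\mathcal N(A,\text{norm},\eta)$. The constants $c,C>0$ may change from line to line. They depend only on $n$, $d$, $p_0$ and the parameters $s,R,B$ introduced below. They never depend on $K$, $Q$, $\kappa$, $\delta$ or the law of the controls. The symbol $\asymp$ denotes equality up to such constants.

## 2 Problem setting

**Controlled SDE identification.** After rescaling, the horizon is $1$ and control values lie in $[0,1]^d$. The pair $\theta=(b,a)$ is a function of
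$$z=(t,x,v)\in[0,1]\times\mathbb R^n\times[0,1]^d,\qquad D=1+n+d.$$
We take $\sigma=a^{1/2}$ in (1) and write $p_\theta(u,t,\cdot)$ for the density of $X(t)$ under the control $u$.

**Data.** The controls $u_1,\dots,u_K$ are i.i.d. from an unknown law $P$ on a set $\mathcal H$, with empirical measure $P_K$. Given the controls, we observe $N=KQ$ independent snapshots
$$(t_{ki},Y_{ki})\sim g(u_k,t,x)\,dt\,dx,\qquad k\le K,\ i\le Q. \tag{3}$$
In the well-specified case $g=p_\theta$. Each run of the system is then observed once, at a uniform random time. Trajectories observed on a grid, as in [4], are treated in Corollary 4.1.

**Learning problem.** As in [4], the loss of an estimator $\hat\theta$ is $\|p_{\hat\theta}-g\|_P$. The coefficients need not be identifiable.

**Example 1 (Noise in the forces).** Let $x=(x_1,x_2)$ consist of a position and a velocity, with noise only in the equation for $x_2$. The position block of $a$ is then zero, so $a\succeq\kappa I$ fails for every $\kappa>0$. We allow this structure, and we also allow the rank of $a$ to vary with $(t,x,v)$.

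## 3 Proposed method

Section 3.1 extends the Fokker–Planck matching inequality of [4] to degenerate diffusions. Section 3.2 defines the estimators.

### 3.1 Fokker–Planck matching inequality

Fix $s>D/2+4$ and $R\ge1$.

**(A1) Smooth coefficients.** The class $\mathcal F$ consists of the pairs $\theta=(b,a)=\bar\theta+\theta^\circ$ with $a\succeq0$, where:

- $\bar\theta$ is constant, with entries bounded by $R$;
- $\theta^\circ$ vanishes for $x\notin[0,1]^n$, and $\|\theta^\circ\|_{H^s}\le R$.

For $\kappa\in[0,1]$, let $\mathcal F_\kappa=\{\theta\in\mathcal F:a\succeq\kappa I\}$. Thus $\mathcal F_0=\mathcal F$.

**(A2) Initial density.** $p_0\in H^2(\mathbb R^n)\cap L^\infty(\mathbb R^n)$.

**(A3) Controls.** Each $u\in\mathcal H$ maps $[0,1]\times\mathbb R^n$ to $[0,1]^d$, and its $x$-derivatives of orders one to four are bounded by $R$. The map $(u,t,x)\mapsto u(t,x)$ is measurable.

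These assumptions hold throughout, except in Section 4.4. No regularity in time is required of the controls. For comparison, the revised version of [4] uses localized coefficients of Sobolev order $5+n+\lceil(d+1)/2\rceil>D/2+4$.

Write $\theta^u(t,x)=\theta(t,x,u(t,x))$ and
$$L^*_{\theta,u}f=\tfrac12\sum_{i,j}\partial_i\partial_j(a^u_{ij}f)-\operatorname{div}(b^uf).$$
This operator is linear in $\theta$.

**Lemma 3.1 (Fokker–Planck equation).** *For $\theta\in\mathcal F$ and $u\in\mathcal H$, the density $p_\theta(u,t,\cdot)$ exists and is bounded by $C$ in $H^2$ and in $L^\infty$. It is $C$-Lipschitz in $t$ with values in $L^2$, and $\partial_tp_\theta(u)=L^*_{\theta,u}p_\theta(u)$.*

**Lemma 3.2 (Matching inequality).** *For $\theta,\theta'\in\mathcal F$ and $u\in\mathcal H$,*
$$\sup_t\|p_{\theta'}(u,t)-p_\theta(u,t)\|_{L^2}\le C\|\partial_tp_\theta(u)-L^*_{\theta',u}p_\theta(u)\|\le C\|\theta'-\theta\|_{C^2}. \tag{4}$$

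### 3.2 Estimator

**Resolution and rate.** Define
$$h_\kappa(N)=\max\Big\{N^{-\frac1{2s+D-3}},\ (\kappa/N)^{\frac1{2s+D-1}},\ (\kappa^2/N)^{\frac1{2s+D}}\Big\},\qquad \rho_\kappa(N)=\big(Nh_\kappa(N)^D\big)^{-1/2}.$$
Equivalently,
$$\rho_\kappa(N)=\begin{cases}
N^{-\frac{s-3/2}{2s+D-3}}, & 0\le\kappa\le N^{-\frac2{2s+D-3}},\\[4pt]
\kappa^{-\frac{D/2}{2s+D-1}}\,N^{-\frac{s-1/2}{2s+D-1}}, & N^{-\frac2{2s+D-3}}\le\kappa\le N^{-\frac1{2s+D-2}},\\[4pt]
\kappa^{-\frac{D}{2s+D}}\,N^{-\frac{s}{2s+D}}, & N^{-\frac1{2s+D-2}}\le\kappa\le1.
\end{cases} \tag{5}$$

**Minimum contrast estimator.** Let $B$ be a known upper bound on $g$ and on all $p_\theta$, $\theta\in\mathcal F$. Lemma 3.1 supplies one in the well-specified case. Put $J=\lceil\log_2N\rceil+1$, $\kappa_j=2^{-j}$ for $0\le j<J$, and $\kappa_J=0$.

For each $j$, run through a fixed $C^2$-dense sequence of $\mathcal F_{\kappa_j}$. Keep an element if its flow is at $\|\cdot\|_{P_K}$-distance greater than $\rho_{\kappa_j}(N)$ from all flows kept so far. The resulting set $\mathcal G_j$ is finite (Section 6.6) and depends on the data only through the controls. Define
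$$(\hat\jmath,\hat\theta)\in\operatorname*{arg\,min}_{j\le J,\ \theta\in\mathcal G_j}\ \|p_\theta\|_{P_K}^2-\frac2N\sum_{k,i}p_\theta(u_k,t_{ki},Y_{ki})+\frac{5B\log|\mathcal G_j|}N. \tag{6}$$

**Convex estimator.** Given density estimates $\hat p_1,\dots,\hat p_K$, define
$$\tilde\theta\in\operatorname*{arg\,min}_{\theta\in\mathcal F}\ \frac1K\sum_k\|\partial_t\hat p_k-L^*_{\theta,u_k}\hat p_k\|^2. \tag{7}$$
This is the estimator of [4] with a norm constraint in place of the penalty and with exact integration in $(t,x)$. The objective is quadratic, and $\mathcal F$ is convex and compact in $C^2$.

## 4 Learning guarantees

Sections 4.1 and 4.2 give the upper and lower bounds. Section 4.3 treats the convex estimator, and Section 4.4 removes localization.

### 4.1 $L^2$ learning rates

**Theorem 4.1 ($L^2$ learning rates without ellipticity).** *Let $K,Q\ge1$, let $P$ be any law on $\mathcal H$, and let the data follow (3) with $g\le B$. For every $\kappa\in[0,1]$, $\theta\in\mathcal F_\kappa$ and $\delta\in(0,1]$, the estimator (6) satisfies, with probability at least $1-\delta$,*
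$$\|p_{\hat\theta}-g\|_P\le C\left(\|p_\theta-g\|_P+\rho_\kappa(KQ)+\sqrt{\frac{\log(2/\delta)}K}\right). \tag{8}$$
*In particular, if $g=p_\theta$ for some $\theta\in\mathcal F$, however degenerate, then with the same probability*
$$\|p_{\hat\theta}-p_\theta\|_P\le C\left((KQ)^{-\frac{s-3/2}{2s+D-3}}+\sqrt{\frac{\log(2/\delta)}K}\right).$$

*Sketch of the proof.* The main task is to bound the entropy of the set of flows.

1. Cover $\mathcal F$ by $e^{Ch^{-D}}$ uniform balls of radius $h^s$. On each ball, the map $\theta\mapsto p_\theta$ is affine up to an error $Ch^s$.
2. Its derivative can amplify a perturbation of wavelength $h$ by $h^{-2}$. Parseval's identity in time shows that the root mean square amplification over all such perturbations is only $h^{-3/2}$. Dissipation reduces it further when $\kappa>h^2$.
3. Sudakov's inequality converts this average bound into a covering bound.

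Concentration over the snapshots and over the controls then gives (8). □

**Corollary 4.1 (Trajectory data).** *Let $\theta\in\mathcal F_\kappa$, and observe $Q$ independent trajectories per control at the times $l/M$, $1\le l\le M$. From each trajectory keep $(t,X(\lceil Mt\rceil/M))$, with an independent uniform $t$. Then, with probability at least $1-\delta$,*
$$\|p_{\hat\theta}-p_\theta\|_P\le C\Big(M^{-1}+\rho_\kappa(KQ)+\sqrt{\log(2/\delta)/K}\Big).$$

*Proof.* The retained data follow (3) with $g(u,t)=p_\theta(u,\lceil Mt\rceil/M)$. Lemma 3.1 gives $\|g-p_\theta\|_P\le C/M$. □

**Remark 1 (Unknown initial density).** Suppose (6) is computed with an independent estimate $\tilde p_0$ obeying the same bounds as $p_0$. By Lemma 6.1, every flow changes by at most $C\|\tilde p_0-p_0\|_{L^2}$. This term is then added to (8).

### 4.2 Minimax optimality

**Theorem 4.2 (Minimax rate).** *Let $p_0(x)\propto e^{-\langle x\rangle}$, and let $\mathcal H$ contain the open-loop controls that are affine in time. In the well-specified model (3), for all $K,Q\ge1$ and $\kappa\in[0,1]$,*
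$$\inf_{\hat q}\ \sup_P\ \sup_{\theta\in\mathcal F_\kappa}\mathbb E\|\hat q-p_\theta\|_P^2\ \asymp\ \frac1K+\rho_\kappa(KQ)^2. \tag{9}$$
*The infimum is over all estimators of the flow. The lower bound $c\rho_\kappa(KQ)^2$ already holds for one fixed, known law on affine controls, with zero drift and isotropic diffusion.*

**Remark 2 (Number of snapshots).** By (5) and (9), the error $K^{-1/2}$ is attainable if and only if, up to constants,
$$Q\ge\min\Big\{K^{\frac D{2s-3}},\ (K/\kappa)^{\frac D{2s-1}},\ (K/\kappa^2)^{\frac D{2s}}\Big\}.$$
This condition on the sample size replaces the accuracy hypothesis behind (2).

**Remark 3 (Faster rates in $K$).** Theorem 4.2 of [4] obtains faster rates in $K$ under source and embedding conditions, which involve $P$. We impose no such conditions, and (9) shows that $K^{-1/2}$ is then optimal.

### 4.3 Learning rates for Fokker–Planck matching

**Theorem 4.3.** *Let $p=p_{\theta_*}$ with $\theta_*\in\mathcal F$. For arbitrary estimates $\hat p_k$, set*
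$$\varepsilon=\frac1K\sum_k\int_0^1\Big(\|\partial_t(\hat p_k-p(u_k))(t)\|_{L^2}^2+\|(\hat p_k-p(u_k))(t)\|_{H^2}^2\Big)dt.$$
*With probability at least $1-\delta$, the estimator (7) satisfies*
$$\int\sup_t\|p_{\tilde\theta}(u,t)-p(u,t)\|_{L^2}^2\,P(du)\le C\Big(\varepsilon+\frac{\log(2/\delta)}K\Big).$$

Here $\varepsilon$ is the average of the errors whose maximum is used in [4]. The estimator (7) uses neither $p_0$ nor $\kappa$.

### 4.4 Extension to non-localized coefficients

For $j\in\mathbb Z^n$, let $\Omega_j=(0,1)\times(j+(-1,1)^n)\times(0,1)^d$.

**Theorem 4.4.** *Suppose in addition to (A2) that $\langle x\rangle^{2(s+n)}p_0\in H^2$. Then Theorems 4.1 and 4.3 hold with (A1) replaced by*
$$\mathcal F=\Big\{\theta:\ \sup_j\|\theta\|_{H^s(\Omega_j)}\le R,\ a\succeq0\Big\}.$$
*The sequences defining $\mathcal G_j$ are then taken dense for the norm $\|\langle x\rangle^{-(s+n)}\theta\|_{C^2}$.*

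## 5 Conclusion

The density flow of a controlled SDE can be learned without ellipticity. For snapshot data, degeneracy costs exactly $3/2$ derivatives. One derivative is recovered when $\kappa$ exceeds the square of the statistical resolution $h_\kappa$, and the remaining half when $\kappa$ exceeds $h_\kappa$ itself. Two questions remain open here: whether a polynomial-time estimator attains (9), and what the minimax rate is for densely observed degenerate paths.

## 6 Proofs

### 6.1 Organization of the proofs

Section 6.2 lists the classical results we use. Section 6.3 proves the energy estimates and Lemmas 3.1 and 3.2. Sections 6.4 and 6.5 linearize the flow and bound its entropy. Sections 6.6 to 6.9 prove the four theorems. We omit $u$ from the notation when it is fixed.

### 6.2 Useful preliminary results

**(F1)** [2] For an integer $i\ge0$ with $s-i>D/2$, the unit ball of $H^s$ on a box in $\mathbb R^D$ satisfies $\log\mathcal N(\cdot,C^i,\eta)\le C\eta^{-D/(s-i)}$. The same bound follows for every subset of $\mathcal F$, with centres in that subset.

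**(F2)** (Sudakov; [11, Theorem 3.18]) The image of the unit ball under a Hilbert–Schmidt operator $T$ has log-covering number at most $C\|T\|_{\rm HS}^2/\eta^2$ at radius $\eta$.

**(F3)** (Bernstein and Chernoff; [6, Chapter 2]) Let $\xi_i$ be independent, with $|\xi_i|\le B$ and $\sum\mathbb E\xi_i^2\le V$. Then $|\sum(\xi_i-\mathbb E\xi_i)|\le\sqrt{2Vy}+By/3$ with probability at least $1-2e^{-y}$. For a fixed set $E$, we have $P(E)\le2P_K(E)+8y/K$ with probability at least $1-e^{-y}$.

**(F4)** (Assouad; [19, Theorem 2.12]) Consider laws indexed by $\omega\in\{0,1\}^m$, with Kullback–Leibler divergence at most $1/2$ between neighbours. Every estimator of $\omega$ has worst-case expected Hamming error at least $m/4$.

**(F5)** On $\mathbb R^n$ one has the Landau–Kolmogorov inequality $\|\nabla^if\|_\infty\le C\|f\|_\infty^{1-i/4}\|f\|_{W^{4,\infty}}^{i/4}$ for $i\le4$. If $f\ge0$, one has Glaeser's inequality $|\nabla f|^2\le C\|\nabla^2f\|_\infty f$ [9]. A positive semidefinite matrix field with bounded second derivatives has a Lipschitz square root [18, Theorem 5.2.3].

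By Sobolev embedding and (A3), $\|\theta^u(t,\cdot)\|_{W^{4,\infty}}\le C$ for $\theta\in\mathcal F$. All estimates below also apply to $\theta+(0,\epsilon I)$ with $0\le\epsilon\le1$, on replacing $R$ by $R+1$.

### 6.3 Proofs of Lemmas 3.1 and 3.2

Both $L^*_\theta$ and its adjoint $L_\theta$ have the form
$$\mathcal Mf=\tfrac12a:\nabla^2f+\beta\cdot\nabla f+\gamma f,\qquad \|(a,\beta,\gamma)(t,\cdot)\|_{W^{2,\infty}}\le C. \tag{10}$$
We use the inner product $\langle f,f'\rangle_{H^j}=\sum_{|\alpha|\le j}\langle\partial^\alpha f,\partial^\alpha f'\rangle_{L^2}$.

**Lemma 6.1 (Oleinik's energy inequality).** *If $a\succeq\kappa I$ with $\kappa\in[0,1]$, then for $j\in\{0,1,2\}$ and $f\in H^{j+2}$,*
$$2\langle\mathcal Mf,f\rangle_{H^j}\le-\kappa\|\nabla f\|_{H^j}^2+C\|f\|_{H^j}^2. \tag{11}$$

*Proof.* Subtracting $\frac\kappa2\Delta$ reduces the claim to $\kappa=0$. Let
$$\mathcal D=\sum_{|\alpha|\le j}\int(\nabla\partial^\alpha f)^\top a\,\nabla\partial^\alpha f\ \ge0.$$
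Leibniz's rule gives
$$\partial^\alpha\mathcal Mf=\mathcal M\partial^\alpha f+\tfrac12\sum_l\alpha_l\,\partial_la:\nabla^2\partial^{\alpha-e_l}f+r_\alpha,\qquad\|r_\alpha\|_{L^2}\le C\|f\|_{H^j}.$$
For $y=\partial^\alpha f$, integration by parts gives
$$2\langle\mathcal My,y\rangle_{L^2}=-\int\nabla y^\top a\nabla y+\int\Big(\tfrac12\sum_{i,l}\partial_i\partial_la_{il}-\operatorname{div}\beta+2\gamma\Big)y^2.$$
Let $Z=\sum_i\lambda_io_io_i^\top$ be a symmetric matrix, with $(o_i)$ orthonormal. Glaeser's inequality for the functions $o_i^\top ao_i$ yields
$$|\partial_la:Z|^2\le C\sum_i\lambda_i^2\,o_i^\top ao_i=C\operatorname{tr}(ZaZ).$$
For $Z=\nabla^2\partial^{\alpha-e_l}f$, the integral of the right side is at most $C\mathcal D$. Hence
$$2\langle\mathcal Mf,f\rangle_{H^j}\le-\mathcal D+C\sqrt{\mathcal D}\,\|f\|_{H^j}+C\|f\|_{H^j}^2\le C\|f\|_{H^j}^2.\qquad\square$$

Suppose now that $\kappa>0$. By density, (11) is a Gårding inequality in the triple $H^{j+1}\subset H^j\subset H^{j-1}$. Lions' theorem [13, Chapter 3] therefore applies. For initial data in $H^j$ and a source $F\in L^2_tH^{j-1}$, the equation $\partial_tf=\mathcal Mf+F$ has a unique solution in $C_tH^j\cap L^2_tH^{j+1}$, and the energy identity holds.

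Let $S_\theta(t,r)$ be the propagator of $L^*_\theta$, and write
$$\mathcal S_\theta F(t)=\int_0^tS_\theta(t,r)F(r)\,dr.$$
By the weak maximum principle, $S_\theta(t,r)$ preserves nonnegativity and has $L^\infty$ norm at most $e^{\|\gamma\|_\infty}$. The SDE has Lipschitz coefficients, and the standard correspondence between SDEs and Fokker–Planck equations [8] identifies its density as $S_\theta(t,0)p_0$. Galerkin approximation provides versions that are jointly measurable in $(u,t,x)$.

**Lemma 6.2.** *If $a\succeq\kappa I$ with $\kappa\in(0,1]$, then*
$$\|S_\theta(t,r)f\|_{H^j}\le C\|f\|_{H^j}\qquad(j=0,1,2), \tag{12}$$
$$\int_r^1\|S_\theta(t,r)f\|_{L^2}^2\,dt\le\frac C\kappa\|f\|_{H^{-1}}^2\qquad(f\in L^2), \tag{13}$$
$$\|\mathcal S_\theta F\|\le\frac C\kappa\|F\|_{L^2_tH^{-2}}\qquad(F\in L^2_tL^2). \tag{14}$$

*Proof.* Inequality (12) follows from (11) and Gronwall's lemma.

For $G\in L^2_tL^2$, solve $-\partial_t\psi=L_\theta\psi+G$ with $\psi(1)=0$. Use (11) with $j=1$, together with
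$$2|\langle G,(1-\Delta)\psi\rangle|\le\tfrac\kappa2\|\nabla\psi\|_{H^1}^2+\|\psi\|_{L^2}^2+C\kappa^{-1}\|G\|_{L^2}^2.$$
Gronwall's lemma gives
$$\sup_r\|\psi(r)\|_{H^1}^2+\kappa\|\psi\|_{L^2_tH^2}^2\le C\kappa^{-1}\|G\|^2.$$
Since $\int_r^1\langle S_\theta(t,r)f,G(t)\rangle\,dt=\langle f,\psi(r)\rangle$, both (13) and (14) follow by duality. □

*Proof of Lemma 3.1.* Let $p^\epsilon$ be the flow of $\theta+(0,\epsilon I)$. It is bounded in $H^2$ and $L^\infty$ uniformly in $\epsilon$, so $\partial_tp^\epsilon$ is bounded in $L^2$. Duhamel's formula and (12) give
$$\sup_t\|p^\epsilon(t)-p^{\epsilon'}(t)\|_{L^2}\le C|\epsilon-\epsilon'|.$$
The limit as $\epsilon\to0$ inherits these bounds and solves the equation.

By (F5), $(a^u)^{1/2}$ is Lipschitz in $x$. Also $\|(a+\epsilon I)^{1/2}-a^{1/2}\|_{\rm op}\le\sqrt\epsilon$. The solutions of the corresponding SDEs therefore converge in mean square, and the limit of $p^\epsilon(t)$ is the density of $X(t)$. □

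*Proof of Lemma 3.2.* The difference $y=p_{\theta'}-p_\theta$ satisfies
$$\partial_ty=L^*_{\theta'}y+L^*_{\theta'-\theta}p_\theta,\qquad y(0)=0. \tag{15}$$
The source equals $L^*_{\theta'}p_\theta-\partial_tp_\theta$. The first inequality follows from (11) with $j=0$ and $\kappa=0$. The second follows from the $H^2$ bound on $p_\theta$. □

### 6.4 Linearization of the flow

**Lemma 6.3.** *Suppose the diffusion matrices of $\theta$ and $\theta'$ are at least $\epsilon I$ for some $\epsilon>0$. Put $\vartheta=\theta'-\theta$ and*
$$A_\theta\vartheta=\mathcal S_\theta L^*_\vartheta p_\theta,\qquad\mathcal R=\sup_{u,t}\|(p_{\theta'}-p_\theta-A_\theta\vartheta)(u,t)\|_{L^2}.$$
*The following bounds hold with constants independent of $\epsilon$.*

*(i) If $\|\vartheta\|_\infty\le\eta\le1$, then $\mathcal R\le C\eta$.*

*(ii) If $\ell\in(0,1]$ and $\|\nabla_x^i\vartheta^u\|_\infty\le C\eta\ell^{-i}$ for all $u$ and all $0\le i\le4$, then $\mathcal R\le C\eta^2\ell^{-4}\sup_{u,t}\|p_\theta(u,t)\|_{H^4}$.*

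*Proof.* In case (i), (F5) gives the derivative bounds of (ii) with $\ell=\eta^{1/4}$. Define $\|f\|_{j,\ell}=\sum_{i\le j}\ell^i\|f\|_{H^i}$. By (12), the propagators are bounded in these norms for $j\le2$. Leibniz's rule gives
$$\|L^*_\vartheta f\|_{j,\ell}\le C\eta\ell^{-2}\|f\|_{j+2,\ell},\qquad j\in\{0,2\}.$$

By (15), $p_{\theta'}-p_\theta=\mathcal S_{\theta'}L^*_\vartheta p_\theta$. In the same way, $\mathcal S_{\theta'}-\mathcal S_\theta=\mathcal S_{\theta'}L^*_\vartheta\mathcal S_\theta$ on $L^2_tH^2$. For any splitting $p_\theta=p^\flat+p^\sharp$ with $p^\flat$ bounded in $H^4$, the remainder is therefore
$$(\mathcal S_{\theta'}-\mathcal S_\theta)L^*_\vartheta p^\sharp+\mathcal S_{\theta'}L^*_\vartheta\,\mathcal S_\theta L^*_\vartheta p^\flat.$$
It follows that
$$\mathcal R\le C\eta\ell^{-2}\sup_{u,t}\|p^\sharp\|_{2,\ell}+C\eta^2\ell^{-4}\sup_{u,t}\|p^\flat\|_{4,\ell}.$$

Taking $p^\sharp=0$ proves (ii). For (i), let $p^\flat$ be the spatial Fourier truncation of $p_\theta$ to $|\xi|\le1/\ell$. The $H^2$ bound gives $\|p^\sharp\|_{2,\ell}\le C\ell^2$ and $\|p^\flat\|_{4,\ell}\le C$. Since $\ell^4=\eta$, both terms are at most $C\eta$. □

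### 6.5 Entropy of the density flows

For $h\in(0,1]$, define
$$e_\kappa(h)=\frac{h^s}{\sqrt{(\kappa+h)(\kappa+h^2)}}\ \ge\ \frac{h^s}2.$$
For $\lambda\in(0,1]$ we have
$$\lambda^se_\kappa(h)\le e_\kappa(\lambda h)\le\lambda^{s-3/2}e_\kappa(h),\qquad\tfrac12\rho_\kappa(N)\le e_\kappa(h_\kappa(N))\le\rho_\kappa(N). \tag{16}$$
For the second pair of inequalities, note that $Nh^{2s+D}=\max(h^3,\kappa h,\kappa^2)$ at $h=h_\kappa(N)$. The product $(\kappa+h)(\kappa+h^2)$ lies between this maximum and four times it.

**Proposition 6.4.** *For every probability measure $\mu$ on $\mathcal H$, every $\kappa\in[0,1]$ and every $h\in(0,1]$,*
$$\log\mathcal N\big(\{p_\theta:\theta\in\mathcal F_\kappa\},\ \|\cdot\|_\mu,\ Ce_\kappa(h)\big)\le Ch^{-D}.$$

*Proof.* Add $h^sI$ to every diffusion matrix. By (4), each flow moves by at most $Ch^s\le Ce_\kappa(h)$, and Lemmas 6.2 and 6.3 now apply.

By (F1), the class is covered by $e^{Ch^{-D}}$ uniform balls of radius $h^s$ centred in the class. It suffices to prove the bound for one ball. Let $\theta$ be its centre, $\theta'$ any member, and $\vartheta=\theta'-\theta$.

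**1. The case $\kappa\ge h$.** We have $\|L^*_\vartheta p_\theta\|_{H^{-2}}\le Ch^s$. By (14) and (15),
$$\|p_{\theta'}-p_\theta\|_\mu\le Ch^s/\kappa\le Ce_\kappa(h).$$
A single ball of flows suffices.

**2. Reduction to an ellipsoid when $\kappa<h$.** By Lemma 6.3(i), it is enough to cover the set of functions $A_\theta\vartheta$. Write $\vartheta=\bar\vartheta+\vartheta^\circ$ as in (A1). Evaluating outside the cube gives $|\bar\vartheta|\le h^s$, so $\|A_\theta\bar\vartheta\|_\mu\le Ch^s$. Moreover, $\|\vartheta^\circ\|_{L^2}\le Ch^s$ and $\|\vartheta^\circ\|_{H^s}\le C$.

Extend $\vartheta^\circ$ to $\mathbb R^D$ by an operator bounded on both $L^2$ and $H^s$. Multiply by a cutoff supported in $(-1,2)^D$ and equal to one on the unit cube, and expand in a $2\pi$-periodic Fourier series. On the domain of the coefficients this gives
$$\vartheta^\circ(z)=\chi(x)\sum_{k\in\mathbb Z^D}c_ke^{ik\cdot z},\qquad\sum_k(h^{-1}+|k|)^{2s}|c_k|^2\le C. \tag{17}$$
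Here $\chi\in C_c^\infty((-1,2)^n)$ is fixed and equals one on $[0,1]^n$. The series converges in $C^4$.

Extend $A_\theta$ complex-linearly, and let $\mathbf e$ range over an orthonormal basis of the finite-dimensional space of values of $(b,a)$. By (17), the functions $A_\theta\vartheta^\circ$ lie in the image of a ball of radius $C$ in $\ell^2$ under an operator $T$ with
$$\|T\|_{\rm HS}^2\le C\sum_{\mathbf e}\sum_k(h^{-1}+|k|)^{-2s}\,\|A_\theta(\chi e^{ik\cdot z}\mathbf e)\|_\mu^2. \tag{18}$$

**3. Summation over time frequencies.** Write $k=(k_0,k')\in\mathbb Z\times\mathbb Z^{D-1}$. For a fixed control $u$, set
$$f_{k'}(r)=L^*_{\chi e^{ik'\cdot(x,v)}\mathbf e,\,u}\;p_\theta(u,r).$$
By (A3) and Lemma 3.1,
$$\|f_{k'}(r)\|_{L^2}\le C\langle k'\rangle^2,\qquad\|f_{k'}(r)\|_{H^{-1}}\le C\langle k'\rangle.$$
By definition of $A_\theta$,
$$A_\theta(\chi e^{ik\cdot z}\mathbf e)(u,t)=\int_0^te^{ik_0r}\,S_\theta(t,r)f_{k'}(r)\,dr.$$
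For fixed $t$, these are the Fourier coefficients of a single $L^2(\mathbb R^n)$-valued function of $r$. Parseval's identity, followed by (12) and (13), gives
$$\sum_{k_0}\|A_\theta(\chi e^{ik\cdot z}\mathbf e)(u)\|^2=2\pi\int_0^1\!\!\int_r^1\|S_\theta(t,r)f_{k'}(r)\|_{L^2}^2\,dt\,dr\le C\min\Big\{\langle k'\rangle^4,\frac{\langle k'\rangle^2}\kappa\Big\}.$$
The second entry of the minimum is infinite when $\kappa=0$.

This bound is uniform in $u$. Insert it in (18) and use $|k|\ge|k'|$. Since $2s-4>D-1$,
$$\|T\|_{\rm HS}^2\le Ch^{2s-(D-1)}\min\{h^{-4},\kappa^{-1}h^{-2}\}\le\frac{Ch^{2s-D}}{h(\kappa+h^2)}\le Ch^{-D}e_\kappa(h)^2.$$
The last step uses $\kappa<h$. Applying (F2) at radius $e_\kappa(h)$ completes the proof. □

### 6.6 Proof of Theorem 4.1

The next lemma passes from the sampled controls to a new control.

**Lemma 6.5.** *Let $\Phi$ be a class of measurable functions $\mathcal H\to[0,C]$. Suppose that $\log\mathcal N(\Phi,\|\cdot\|_\infty,\eta)\le C\eta^{-\alpha}$ for $\eta\le1$, where $\alpha=D/(s-2)<2$. Then, with probability at least $1-\delta$,*
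$$Pf^2\le48\,P_Kf^2+C\frac{\log(2/\delta)}K\qquad\text{for all }f\in\Phi.$$

*Proof.* Rescale so that $f\le1$, and let $\tau_i=2^{-i}$ for $i\ge1$. For $y\in[0,1]$,
$$y^2\le4\sum_i\tau_i^2\mathbf 1\{y>\tau_i\},\qquad\sum_i\tau_i^2\mathbf 1\{y>\tau_i/2\}\le6y^2.$$
Take a $\tau_i/4$-net $\Phi_i\subset\Phi$, and put $y_i=\log|\Phi_i|+i+\log(1/\delta)$. By (F3) and a union bound, with probability at least $1-\delta$ we have $P(E)\le2P_K(E)+8y_i/K$ for all $i$ and all sets $E=\{f'>3\tau_i/4\}$ with $f'\in\Phi_i$.

For each $f$ and $i$, one such set satisfies $\{f>\tau_i\}\subset E\subset\{f>\tau_i/2\}$. Therefore
$$Pf^2\le48\,P_Kf^2+\frac{32}K\sum_i4^{-i}y_i.$$
Since $\alpha<2$, the last sum is at most $C\log(2/\delta)$. □

*Proof of Theorem 4.1.*

**1. Size of the nets.** Apply Proposition 6.4 with $\mu=P_K$ and $h=\lambda h_{\kappa_j}(N)$. By (16), a small fixed $\lambda$ makes the covering radius at most $\rho_{\kappa_j}(N)/2$. Each ball then contains at most one flow from $\mathcal G_j$, so
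$$\log|\mathcal G_j|\le CN\rho_{\kappa_j}(N)^2.$$
By density and (4), every flow of $\mathcal F_{\kappa_j}$ is within $\rho_{\kappa_j}(N)$ of a flow from $\mathcal G_j$.

Let $j_*$ be the first index with $\kappa_{j_*}\le\kappa$. Either $\kappa\le2\kappa_{j_*}$, or $\kappa<1/N$ and $\rho_\kappa(N)=\rho_0(N)$. In both cases $\rho_{\kappa_{j_*}}(N)\le2\rho_\kappa(N)$. Choose $\theta_1\in\mathcal G_{j_*}$ with $\|p_{\theta_1}-p_\theta\|_{P_K}\le2\rho_\kappa(N)$.

**2. Error on the sampled controls.** Condition on the controls, and let
$$\nu(f)=\frac1N\sum_{k,i}\big(f(u_k,t_{ki},Y_{ki})-\mathbb Ef(u_k,t_{ki},Y_{ki})\big).$$
Up to a term independent of the candidate flow $q$, the criterion (6) without its penalty equals $\|q-g\|_{P_K}^2-2\nu(q-g)$.

We have $|q-g|\le B$, and the second moments of the summands add up to at most $NB\|q-g\|_{P_K}^2$. By (F3), with probability at least $1-2e^{-y}$,
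$$2|\nu(q-g)|\le\tfrac12\|q-g\|_{P_K}^2+5By/N.$$
For the flows from $\mathcal G_j$, take $y=\log|\mathcal G_j|+y_0$ with $y_0=\log(6(J+1)/\delta)$. These inequalities hold simultaneously with probability at least $1-\delta/3$. Comparing $(\hat\jmath,\hat\theta)$ with $(j_*,\theta_1)$ then gives
$$\|p_{\hat\theta}-g\|_{P_K}^2\le3\|p_{\theta_1}-g\|_{P_K}^2+\frac{20B}N\big(\log|\mathcal G_{j_*}|+y_0\big).$$
Since $N\rho_\kappa(N)^2\ge N^{D/(2s+D)}\ge c\log(J+1)$, we obtain
$$\|p_{\hat\theta}-g\|_{P_K}^2\le C\Big(\|p_\theta-g\|_{P_K}^2+\rho_\kappa(N)^2+\frac{\log(2/\delta)}N\Big). \tag{19}$$

**3. Error on a new control.** The functions $f_{\theta'}(u)=\|p_{\theta'}(u)-g(u)\|$, $\theta'\in\mathcal F$, are bounded by $2\sqrt B$. By (4) and (F1), they satisfy the hypothesis of Lemma 6.5. Apply that lemma at level $\delta/3$.

For the fixed $\theta$, (F3) gives $P_Kf_\theta^2\le2Pf_\theta^2+C\log(2/\delta)/K$ with probability at least $1-\delta/3$. Combining these two bounds with (19) proves (8). □

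### 6.7 Proof of Theorem 4.2

The estimator (6) does not depend on $\delta$. Integrating the tail bound (8) therefore gives the upper bound. We prove the lower bound in six steps.

**1. Controls and hypotheses.** Let $P$ be the law of
$$u(t)=v+(t-\tfrac12)\,w\,e_1,$$
where $v$ and $w$ are independent and uniform on $[\frac14,\frac34]^d$ and $[-\frac14,\frac14]$. These controls take values in $[0,1]^d$.

Let $h=\lambda h_\kappa(N)$, where the constant $\lambda\le1/16$ will be chosen small. Set
$$\kappa'=\max(\kappa,h^2),\qquad r_h^2=h^De_\kappa(h)^2\asymp\frac{h^{2s+D}}{\kappa'(\kappa'+h)}.$$
Let $p^0$ be the flow of $\theta^0=(0,\kappa'I)$. It is the convolution of $p_0$ with a Gaussian of covariance $\kappa'tI$. Uniformly in $\kappa'$, it is bounded in $H^4$, has bounded derivatives of every order, and is bounded below on $[0,1]^{1+n}$.

Fix a smooth $\varphi\ge0$ on $\mathbb R^D$ with $\int\varphi=1$ and $\varphi(0)>0$. Take its support in a centred ball of radius less than $1/2$, small enough that
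$$|\hat\varphi|\ge\tfrac12\quad\text{on}\quad\mathcal C=[-\pi,\pi]\times[8\pi,10\pi]^{D-1}.$$
Let $z_1,\dots,z_m$ be the points of $h\mathbb Z^D\cap[\frac7{16},\frac9{16}]^D$, so that $m\asymp h^{-D}$. For $\omega\in\mathbb R^m$, put
$$G_\omega(z)=h^s\sum_j\omega_j\,\varphi\Big(\frac{z-z_j}h\Big).$$
The summands have disjoint supports inside $[\frac38,\frac58]^D$. For $\omega\in\{0,1\}^m$, interpolation between integer orders gives $\|G_\omega\|_{H^s}\le C$. Hence, for a small fixed $c_0>0$,
$$\theta_\omega=\big(0,\ (\kappa'+c_0G_\omega/p^0)I\big)\in\mathcal F_\kappa.$$

Write $p_\omega=p_{\theta_\omega}$. Lemma 6.3(ii), with $\eta=h^s$ and $\ell=h$, gives
$$\|p_\omega-p^0-c_0q_\omega\|_P\le Ch^{2s-4}\le Ch^{s-4-D/2}\,r_h. \tag{20}$$
Here $q_\omega$ is linear in $\omega$ and solves
$$\partial_tq_\omega-\tfrac{\kappa'}2\Delta q_\omega=F_\omega,\qquad F_\omega(t,x)=\tfrac12\Delta_xG_\omega(t,x,u(t)),\qquad q_\omega(0)=0.$$

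**2. Separation: $\|q_\omega\|_P^2\ge c\,r_h^2|\omega|^2$ for all $\omega\in\mathbb R^m$.** Choose $\chi\in C_c^\infty((0,1))$ equal to one on $[\frac38,\frac58]$. On $\mathbb R^{1+n}$,
$$F_\omega=(\partial_t-\tfrac{\kappa'}2\Delta)(\chi q_\omega)-\chi'q_\omega.$$
With $\Lambda=1+\kappa'|\xi|^2$, Plancherel's theorem in $(t,x)$ gives
$$\|q_\omega(u)\|^2\ge c\iint\frac{|\hat F_\omega(\tau,\xi)|^2}{\tau^2+\Lambda^2}\,d\tau\,d\xi.$$
The function $F_\omega$ vanishes when $v\notin[\frac14,\frac34]^d$. The average over $v$ is thus a constant multiple of an integral over $\mathbb R^d$. Apply Plancherel's theorem in $v$, with dual variable $\zeta$, and translate $\tau$ by $w\zeta_1$. This yields
$$\|q_\omega\|_P^2\ge c\int|\hat G_\omega(\tau,\xi,\zeta)|^2\,|\xi|^4\;\mathbb E_w\Big[\frac1{(\tau+w\zeta_1)^2+\Lambda^2}\Big]\,d\tau\,d\xi\,d\zeta. \tag{21}$$

Restrict the integral to $h^{-1}\mathcal C$. There $|\xi|\asymp1/h$ and $\Lambda\asymp\kappa'/h^2$. Moreover, $\tau+w\zeta_1$ has density at least $h/(5\pi)$ on $[-\pi/h,\pi/h]$. Consequently,
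$$|\xi|^4\,\mathbb E_w\Big[\frac1{(\tau+w\zeta_1)^2+\Lambda^2}\Big]\ge c\,h^{-4}\,\frac{h\min(\Lambda,1/h)}{\Lambda^2}\ge\frac c{\kappa'(\kappa'+h)}.$$
Next, $\hat G_\omega(k)=h^{s+D}\hat\varphi(hk)\sum_j\omega_je^{-ik\cdot z_j}$. These exponentials are orthogonal on $h^{-1}\mathcal C$, which is a cube of side $2\pi/h$. Therefore
$$\int_{h^{-1}\mathcal C}|\hat G_\omega|^2\ge c\,h^{2s+D}|\omega|^2.$$
Inserting both bounds in (21) proves the claim.

**3. One bump: $\|q_\omega\|_P^2\le Cr_h^2$ when $\omega$ is a coordinate vector.** Let $z_j=(t_j,x_j,v_j)$ be the centre of the bump. The source $F_\omega$ vanishes unless $|u(t_j)-v_j|\le h$, an event of probability at most $Ch^d$. It is supported in a time interval of length $h$, and
$$\|F_\omega(t)\|_{H^{-1}}\le Ch^{s+n/2-1},\qquad\|F_\omega(t)\|_{H^{-2}}\le Ch^{s+n/2}.$$
Minkowski's inequality and (13) give $\|q_\omega(u)\|^2\le Ch^{2s+n}/\kappa'$. Inequality (14) gives $\|q_\omega(u)\|^2\le Ch^{2s+n+1}/\kappa'^2$. Averaging over $u$,
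$$\|q_\omega\|_P^2\le Ch^{2s+D}\min\Big\{\frac1{\kappa'h},\frac1{\kappa'^2}\Big\}\le Cr_h^2.$$

Since $s>D/2+4$ and $h\le\lambda$, the remainder (20) is an arbitrarily small multiple of $r_h$ when $\lambda$ is small. Let $d_H$ be the Hamming distance. For $\omega,\omega'\in\{0,1\}^m$, Steps 2 and 3 then give
$$\|p_\omega-p_{\omega'}\|_P^2\ge c\,r_h^2\,d_H(\omega,\omega'),\qquad\|p_\omega-p_{\omega'}\|_P^2\le Cr_h^2\ \text{ if }d_H(\omega,\omega')=1. \tag{22}$$

**4. Kullback–Leibler divergence.** Our choice of $p_0$ satisfies $|L^*_{\theta_\omega}p_0|\le C_1p_0$. The function $p_\omega-e^{-C_1t}p_0$ thus solves the Fokker–Planck equation with a nonnegative source and zero initial value. Hence $p_\omega\ge c\,p_0$. With $y=p_\omega(u)-p_{\omega'}(u)$, the $\chi^2$ bound gives
$$\mathrm{KL}\big(p_\omega(u),p_{\omega'}(u)\big)\le C\|e^{|x|/2}y\|^2.$$

We remove the weight. Let $\psi(x)$ be smooth, zero on $[0,1]^n$, and one outside $[-1,2]^n$. Since $y$ solves the heat equation outside $[\frac38,\frac58]^n$,
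$$(\partial_t-\tfrac{\kappa'}2\Delta)(\psi y)=-\kappa'\operatorname{div}(y\nabla\psi)+\tfrac{\kappa'}2y\Delta\psi,\qquad(\psi y)(0)=0.$$
The right side is supported in $[-1,2]^n$. The Gaussian density $\Gamma_\tau$ of covariance $\tau I$, with $\tau\le1$, satisfies
$$\int e^{|x|/2}\big(\Gamma_\tau+\sqrt\tau\,|\nabla\Gamma_\tau|\big)\,dx\le C.$$
Duhamel's formula and Young's inequality in space give
$$\|e^{|x|/2}\psi y(t)\|_{L^2}\le C\int_0^t(t-r)^{-1/2}\|y(r)\|_{L^2}\,dr.$$
Young's inequality in time then yields $\|e^{|x|/2}\psi y\|\le C\|y\|$. The same bound holds for $(1-\psi)y$, which has bounded support. Thus
$$\mathrm{KL}\big(p_\omega(u),p_{\omega'}(u)\big)\le C\|p_\omega(u)-p_{\omega'}(u)\|^2. \tag{23}$$

**5. The term $\rho_\kappa(N)^2$.** The law of the controls does not depend on $\omega$. By (22), (23) and (16), the divergence between the data laws of two neighbours is at most $CNr_h^2\le C\lambda^D$. Fix $\lambda$ so that this is at most $1/2$ and (22) holds.

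Given an estimator $\hat q$, let $p_{\hat\omega}$ be a hypothesis nearest to it. Then $\|p_{\hat\omega}-p_\omega\|_P\le2\|\hat q-p_\omega\|_P$. By (22), (F4) and (16),
$$\max_\omega\mathbb E\|\hat q-p_\omega\|_P^2\ge c\,m\,r_h^2\ge c\,e_\kappa(h)^2\ge c\,\rho_\kappa(N)^2.$$

**6. The term $1/K$.** Now let $p^0$ be the flow of $(0,I)$, and let $z_*=(t_*,x_*,v_*)$ be the centre of the unit cube. Compare
$$(0,I)\qquad\text{and}\qquad\big(c_0\varphi(z-z_*)e_1/p^0,\ I\big).$$
Both pairs lie in $\mathcal F_1\subset\mathcal F_\kappa$ when $c_0$ is small. Their flows agree under the constant control $0$. They differ under the constant control $v_*$, because the source in (15) is a nonzero multiple of $\partial_{x_1}\varphi(t-t_*,x-x_*,0)$, which is not identically zero. The $L^2$ distance between these two flows is a fixed positive constant.

Let $P$ give mass $1/(2K)$ to the control $v_*$ and the remaining mass to the control $0$. The squared $\|\cdot\|_P$-distance between the two hypotheses is at least $c/K$. With probability at least $1/2$, no sampled control equals $v_*$, and on that event the two data laws coincide. One of the two risks is therefore at least $c/K$. Together with Step 5, this proves (9). □

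### 6.8 Proof of Theorem 4.3

Let
$$f_\theta(u)=\|\partial_tp(u)-L^*_{\theta,u}p(u)\|=\|L^*_{\theta-\theta_*,u}\,p(u)\|.$$
Uniformly over $\theta\in\mathcal F$, the square root of the objective (7) differs from $(P_Kf_\theta^2)^{1/2}$ by at most $C\sqrt\varepsilon$. Since $f_{\theta_*}=0$, we get $P_Kf_{\tilde\theta}^2\le C\varepsilon$.

The functions $f_\theta$ are uniformly bounded, and $\|f_\theta-f_{\theta'}\|_\infty\le C\|\theta-\theta'\|_{C^2}$. By (F1) and Lemma 6.5, with probability at least $1-\delta$,
$$Pf_{\tilde\theta}^2\le C\big(\varepsilon+\log(2/\delta)/K\big).$$
The first inequality of (4) completes the proof. □

### 6.9 Proof of Theorem 4.4

Lemmas 3.1, 3.2, 6.1 and 6.2 use only uniform $C^4$ bounds, so they remain valid. Localization entered through the covering bounds (F1), the expansion (17), and the existence of a minimizer in (7). A minimizer still exists, by compactness in $C^2_{\rm loc}$ and dominated convergence. For the other two points, put $\varpi(x)=\langle x\rangle^{s+n}$.

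**1. Weighted estimates.** For $i=1,2$, the operator $\varpi^iL^*_\theta\varpi^{-i}$ has the form (10). Hence (12) holds with the weights $\varpi^i$, and $\varpi^2p_\theta$ is bounded in $H^2$.

Since $|\partial^\alpha\varpi|\le C\varpi$, each bound on $L^*_\vartheta f$ holds with $\vartheta/\varpi$ in place of $\vartheta$, at the cost of one factor $\varpi$ on $f$. No argument above applies $L^*_\vartheta$ more than twice in succession. The following therefore hold with norms of $\vartheta/\varpi$:

- the Lipschitz bounds in (4) and in Section 6.8;
- Lemma 6.3(i), where the Fourier truncation is now applied to $\varpi^2p_\theta$;
- Step 1 of Proposition 6.4.

**2. Covering the coefficients.** For $i\in\{0,2\}$, cover the restrictions to $\Omega_j$ in $C^i$ at radius $c\eta\varpi(j)$. Only finitely many $j$ require more than one ball. Combining these covers, the log-covering number of $\mathcal F$ for the norm $\|\theta/\varpi\|_{C^i}$ is at most
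$$C\sum_j(\eta\varpi(j))^{-D/(s-i)}\le C\eta^{-D/(s-i)}.$$
This replaces (F1).

**3. The ellipsoid.** Suppose $\|\vartheta/\varpi\|_\infty\le h^s$. Take a smooth partition of unity $\chi(x-j)$ with $\chi$ supported in $(-1,1)^n$. Expanding on each $\Omega_j$ as in (17) gives
$$\vartheta=\sum_j\chi(x-j)\sum_kc_{jk}e^{ik\cdot z},\qquad\sum_k(h^{-1}+|k|)^{2s}|c_{jk}|^2\le C\varpi(j)^2.$$
Since $\sum_j\varpi(j)^{-1}<\infty$, the array $\varpi(j)^{-3/2}(h^{-1}+|k|)^sc_{jk}$ is bounded in $\ell^2$.

The $H^2$ norm of $p_\theta$ on $j+(-1,1)^n$ is at most $C\varpi(j)^{-2}$. Step 3 of Proposition 6.4 thus gains a factor $\varpi(j)^{-4}$ in block $j$. For $\kappa<h$, the operator sending the array to $A_\theta\vartheta$ therefore satisfies
$$\|T\|_{\rm HS}^2\le C\sum_j\varpi(j)^{3-4}\,h^{-D}e_\kappa(h)^2\le Ch^{-D}e_\kappa(h)^2.$$
So Proposition 6.4 holds for the new class, and Sections 6.6 and 6.8 apply with the weighted $C^2$ norm. □
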